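# Are More Layers Still Beneficial When Every Substructure Is a Token?

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph transformer DeepGraph adds tokens for substructures of its input. A token knows the shape of its substructure and attends to its nodes, but is not told which node sits where. We ask whether more layers and more tokens can recover this information, and find that they cannot. We give two labelings of a 56-node graph, only one of which contains a certain labeled six-ring, that no depth and no vocabulary can separate. We then let a token sort its nodes into $r$ roles and prove a sharp dichotomy for the model that receives every induced subgraph. On graphs with at most $r$ node labels, two layers separate all non-isomorphic graphs. With $r+1$ labels, no depth does, and some $n$-node pairs can be separated only with $\Omega(n)$ layers, at any width. The strongest possible structural encodings of nodes, pairs and substructures move this threshold by exactly one. Finally, even on featureless graphs, tokens without roles need linear size to replace six-node tokens with roles.

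## 1 Introduction

Zhao et al. (2023) observed that graph transformers stop improving beyond about twelve layers, and proposed DeepGraph as a remedy. The model appends tokens for rings, paths, stars and neighborhoods to the node sequence. A substructure token is initialized from the adjacency matrix of its substructure, and exchanges attention with the nodes that it contains.

Such a token therefore receives a shape and a multiset of node states, but no correspondence between the two. A ring token sees which atoms lie on the ring and does not see their order. One might expect the rest of the network to repair this. Nodes know their mutual distances, tokens overlap, and every layer passes information between them.

We examine this expectation in the most favorable setting, where the width is unlimited and *every* induced subgraph is a token, including the whole graph. Does the model then identify its input? And is there anything left for additional layers to do?

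For featureless graphs the whole-graph token settles both questions at once. We show that one bit of feature per node reverses both answers. Throughout, we study the permutation-invariant model, without the random sampling that Zhao et al. use to reduce cost.

Our contributions are the following.

- We show that DeepGraph cannot detect a labeled six-ring, although six-rings belong to its vocabulary. No depth, vocabulary or feature-independent structural encoding removes this failure.
- We determine exactly how many roles a token needs for the model to separate all graphs with $\ell$ labels. At or above the threshold, two layers suffice. Below it, the model is incomplete, and its useful depth is linear in the number of nodes.
- We show that the loss also occurs on featureless graphs, for all tokens up to a constant fraction of the graph size. Passing the input features to the substructure encoder therefore does not replace roles.

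## 2 Related Work

**Graph transformers.** DeepGraph uses the distance bias of Graphormer (Ying et al., 2021). Zhang et al. (2023) and Zhu et al. (2023) characterize transformers with such biases by variants of the Weisfeiler–Leman (WL) test. Our Definition 1 and Lemma 1 adapt their method to substructure tokens. Geisler et al. (2024, Appendix B) note that equivariant *node* encodings cannot tell a transformer how features are arranged on symmetric nodes. Our lower bounds allow arbitrary invariant encodings of pairs and of all node subsets as well.

**Depth lower bounds.** Color refinement can need $n-1$ rounds to stabilize (Kiefer and McKay, 2020), and each fixed level of the WL hierarchy can need linearly many (Fürer, 2001). These bounds concern tests without substructure tokens. A whole-graph token immediately separates any pair whose unlabeled graphs differ. For transformers, Bechler-Speicher et al. (2026) give lower bounds on the product of depth, width, precision and number of heads. Our bound restricts only the depth.

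**Graph substructure.** Substructures are used as node features by Bouritsas et al. (2022), and as ordered domains of computation by Chen et al. (2020) and Thiede et al. (2021). The closest work is that of Wollschläger et al. (2024), whose FR-WL test adds one node per fragment. They prove that suitable fragmentations make FR-WL stronger than any given level of the WL hierarchy. Their fragment types may include node features. Theorem 1 shows that this is indispensable from 3-WL on.

Two ingredients of our constructions are classical. The first is that the alternating and symmetric groups of degree $q$ have the same orbits on words of length $q$ over fewer than $q$ letters (see Horváth et al., 2012, Proposition 3.3). The second is the use of parity gadgets, and of chains of them, in the tradition of Cai et al. (1992) and Fürer (2001).

## 3 Preliminary

### 3.1 Graph and Substructure

A graph $G$ is finite, simple and undirected, with node set $V$ and labels $\lambda:V\to[\ell]=\{1,\dots,\ell\}$. It is *featureless* if $\ell=1$. Isomorphisms preserve labels, and $G^\circ$ denotes $G$ without its labels.

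A *token with $r$ roles* is a map $\rho:S\to[r]$ on a nonempty set $S\subseteq V$. We write $v\in\rho$ for $v\in S$, and set $\rho(v)=0$ outside $S$. For $r=1$, a token is just an induced subgraph.

The network receives an encoding $p(v,u)$ of each ordered node pair and an encoding $e(\rho)$ of each token. We consider two choices.

| Encodings | $p(v,u)$ | $e(\rho)$ |
|---|---|---|
| Plain | distance from $v$ to $u$ | isomorphism class of $(G^\circ[S],\rho)$ |
| Maximal | isomorphism class of $(G^\circ,v,u)$ | isomorphism class of $(G^\circ,\rho)$ |

Every isomorphism-invariant encoding computed from $G^\circ$ is a function of the maximal one. This includes random-walk statistics, resistance distances, spectral projectors, orbit counts, and the property of being a two-hop neighborhood.

A *vocabulary* is a set of values of $e$, and the network receives all tokens with these values. The *full vocabulary* admits every token.

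### 3.2 Transformer

Node states start as a function of $\lambda(v)$ and $p(v,v)$, and token states as a function of $e(\rho)$. A layer applies masked softmax attention and a ReLU feed-forward network, each with a residual connection and layer normalization.

A node attends to every node, with a bias depending on $p$. A node $v$ and a token $\rho$ attend to each other exactly when $v\in\rho$, with a bias depending on $\rho(v)$. Tokens do not attend to tokens. The output is a function of the multisets of final node and token states.

DeepGraph has $r=1$. With its geometric substructures it uses plain encodings, and its neighborhood tokens are covered by the maximal encodings.

## 4 Theoretical Results

We first describe what a deep network can see. We then show what it misses, and determine when depth matters.

### 4.1 Definition of Token Refinement

**Definition 1.** Given encodings and a vocabulary, put $c_0(v)=(\lambda(v),p(v,v))$ and

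$$
\begin{aligned}
h_t(\rho)&=\Big(e(\rho),\ \{\!\{(\rho(u),c_t(u)):u\in\rho\}\!\}\Big),\\
c_{t+1}(v)&=\Big(c_t(v),\ \{\!\{(p(v,u),c_t(u)):u\in V\}\!\},\ \{\!\{(\rho(v),h_t(\rho)):\rho\ni v\}\!\}\Big).
\end{aligned}
$$

Two graphs are *separated at round $t$* if their multisets of colors $c_t$ differ.

Shrinking the vocabulary or weakening the encodings only coarsens the colors.

**Lemma 1.** *Let $L\ge1$. If two graphs are not separated at round $L$, every $L$-layer network gives them the same output. If they are separated at round $L$ and the vocabulary admits all one-node tokens, some $2L$-layer network gives them different outputs.*

The proof is in Appendix A.1.

### 4.2 Depth Does Not Recover Positions

**Theorem 1 (A six-ring that no vocabulary detects).** *There are connected graphs $G^+$ and $G^-$, with 56 nodes and seven labels, such that:*

1. *$G^-$ contains an induced six-ring with a prescribed cyclic sequence of labels, and $G^+$ contains none;*
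2. *with one role, maximal encodings and the full vocabulary, they are not separated at any round;*
3. *3-WL separates them.*

The proof is in Appendix A.3. Here 3-WL is the test equivalent to three-variable counting logic (Cai et al., 1992).

The whole-graph token separates all non-isomorphic featureless graphs, which no level of the WL hierarchy does. DeepGraph with the full vocabulary is therefore incomparable with $k$-WL for every $k\ge3$.

### 4.3 The Number of Roles Decides Whether Depth Is Beneficial

Our main result describes what happens for every number of roles and labels.

**Theorem 2 (Depth dichotomy).** *Fix $r\ge1$ and take the full vocabulary. Let $s=r$ for plain encodings and $s=r+1$ for maximal encodings. On graphs with labels in $[\ell]$, the following hold.*

1. *If $\ell\le s$, all non-isomorphic graphs are separated at round 1.*
2. *If $\ell>s$, some non-isomorphic connected graphs are never separated.*
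3. *If $\ell>s$, there is a constant $N_r$ with this property. For every $m\ge1$, two connected graphs with at most $N_rm$ nodes are separated at some round, but not before round $m$.*

*Any two $n$-node graphs that are ever separated are separated at round $n$.*

The proof is in Appendix A.4. By Lemma 1, the depth needed to reach full expressive power on graphs with at most $n$ nodes jumps from at most two to $\Theta(n)$ when $\ell$ passes $s$. For DeepGraph with plain encodings, the jump occurs at binary features. With three labels, no feature-independent structural encoding avoids it.

### 4.4 Larger Substructures Do Not Replace Roles

Theorem 1 suggests passing the node labels to the substructure encoder. This would reveal where the *input* features sit. The next result shows that the problem returns for features computed by the network itself.

**Theorem 3 (Featureless graphs).** *For every $K\ge2$, there are two connected featureless graphs with $8K+79$ nodes such that, with plain encodings:*

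1. *with one role and all tokens of at most $K$ nodes, they are never separated;*
2. *with six roles and all tokens of at most six nodes, they are separated at round 2.*

The proof is in Appendix A.5. The linear order of $K$ is optimal, because the whole-graph token separates the pair.

## 5 Approach

All our constructions contain several *arms*, which the network can tell apart. Exchanging any two arms turns one unlabeled graph into the other. However, there are more arms than ways for a token to meet an arm. Every token therefore meets two arms alike, and exchanging those two changes nothing that the token sees.

### 5.1 The Graphs with 56 Nodes

Let $\mathbb F_4=\{0,1,\omega,\omega^2\}$ and $\operatorname{Tr}(u)=u+u^2$, so that $\operatorname{Tr}(1)=0$ and $\operatorname{Tr}(\omega)=1$. Let $E$ be the group of the eight binary vectors $x=(x_i)_{i\in\mathbb F_4}$ of even weight. Put $\sigma(x)=\sum_i x_i\,i\in\mathbb F_4$, and define two $\mathbb F_2$-bilinear forms on $E$:

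$$
B_+(x,y)=\operatorname{Tr}\big(\omega\,\sigma(x)\sigma(y)^2\big),\qquad
B_-(x,y)=\operatorname{Tr}\big(\omega^2\sigma(x)\sigma(y)^2\big).
$$

The nodes of $G^\pm$ form seven cells, each with its own label:

$$
C_i=\{i\}\times\mathbb F_2\quad(i\in\mathbb F_4),\qquad
D_a=\{a\}\times E\times\mathbb F_2\quad(a=1,2,3).
$$

The four cells $C_i$ are the arms. The node $(a,x,\alpha)$ is adjacent to $(i,x_i)$ for every $i$. The only other edges are given, for $a<a'$, by

$$
(a,x,\alpha)\sim(a',y,\beta)\iff \alpha+\beta=B_\pm(x,x+y).\tag{1}
$$

### 5.2 A Chain of Switches

For Theorem 2 we need a gadget whose sign stays hidden until two outside nodes receive different colors. For an integer $k\ge2$, put

$$
w=2^r(k+1)\binom{r+2}{2},\qquad M=\binom{w+r}{r},\qquad q=s^kM^2.
$$

Since $M$ is polynomial in $k$, we can fix $k$ so that $q\le(s+1)^k$. A *switch* of sign $+$ or $-$ has three parts.

- **Core.** Let $D=\mathbb Z_{2q}^{\,q}$, and let $|z|$ be the cyclic distance of $z\in\mathbb Z_{2q}$ from $0$. Join $x,y\in D$ by a *short* edge if $(|x_i-y_i|)_i$ is a standard unit vector. Join them by a *long* edge if this vector is a permutation of $(1,\dots,q)$ with the sign of the switch. For $i\in[q]$, add the pair $C_i=\{i\}\times\mathbb F_2$, and join each $x\in D$ to $(i,x_i\bmod 2)$.
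- **Tails.** For each $i$, add a path of $k$ nodes whose first node is adjacent to both nodes of $C_i$. Label these paths with $q$ distinct words in $[s+1]^k$, using the same words in every switch.
- **Locks.** For each $i$, add a set $Y_i$ of $2w$ nodes, each adjacent to both nodes of $C_i$. Split it into *sides* $Y_i^0$ and $Y_i^1$ of size $w$.

Arm $i$ consists of $C_i$, its tail and its lock.

The *chain* of length $m$ has key nodes $\kappa_j^0,\kappa_j^1$ for $0\le j\le m$, and two switches $X_j^0,X_j^1$ at each level $1\le j\le m$. In both switches of level $j$, every node of $Y_i^\varepsilon$ is joined to $\kappa_{j-1}^\varepsilon$. Every $D$-node of $X_j^\varepsilon$ is joined to $\kappa_j^\varepsilon$. The key $\kappa_0^0$ has label 2, and all other nodes outside the tails have label 1. We write $G(b)$ for the chain with sign vector $b\in\{+,-\}^{2m}$.

Once the keys of level $j-1$ have different colors, the locks of level $j$ split. Tokens then have enough ways to meet an arm, and can read the signs of level $j$. If these signs are opposite, the next two keys receive different colors.

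### 5.3 Removing the Features

For Theorem 3 we deliver the identity of each arm through distances that no small token spans. Obtain $H^\pm$ from $(G^\pm)^\circ$ in three steps.

1. Add hubs $u_1,u_2,u_3$, and join $u_{a'}$ to all of $D_a$ for $a\ge a'$.
2. For each $x\in E$, add a path $(x,1),\dots,(x,K+1)$, and join $(x,1)$ to $(i,x_i)$ for all $i$. The eight nodes $(x,j)$ form *tier* $j$.
3. Let $z^1,z^2\in E$ be the indicators of $\{0,1\}$ and $\{0,\omega\}$. For $f=1,2$ and each of the four pairs $\{x,x+z^f\}$, add $f$ nodes adjacent to $(x,K+1)$ and $(x+z^f,K+1)$. Call the resulting sets $F_1$ and $F_2$.

The number of nodes is $56+3+8(K+1)+12=8K+79$.

## 6 Conclusions

Whether more layers help a transformer that sees every substructure depends on how its tokens attend to their nodes. With as many roles as labels, two layers suffice. With one role fewer and plain encodings, layers keep adding power up to linear depth, and the model never becomes complete. Arbitrary structural encodings are worth exactly one role at this threshold.

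These are worst-case results on highly symmetric graphs, and the constant $N_r$ is enormous. They do not explain benchmark accuracy. The lower bounds also do not cover attention between tokens, or random sampling of tokens and node orders, which can break symmetry. We leave open whether the ring in Theorem 1 can have four or five nodes.

## A Proof of Theorems

### A.1 Proof of Lemma 1

By induction on $L\ge1$, after $L$ layers the state of $v$ is a function of $c_L(v)$, and the state of $\rho$ is a function of $h_{L-1}(\rho)$. The multiset of colors $c_L$ determines the multiset of colors $h_{L-1}$, since each token is listed once by each of its nodes and its color gives its size. This proves the first claim.

For the converse, fix the two graphs. Suppose that the states are one-hot codes which distinguish nodes from tokens and determine $p(v,v)$ or $e(\rho)$. We construct a layer whose output codes determine both the old code and the multiset of visible codes, each paired with its pair encoding or role.

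Set the query matrix to zero, and choose biases whose exponentials are algebraically independent. Attention returns the vector $(N_\gamma/Z)_\gamma$, where $\gamma$ ranges over codes and $Z=\sum_\gamma N_\gamma$. Here $N_\gamma$ is a linear form in the exponentials, whose coefficients count the visible positions with code $\gamma$.

Suppose that two positions with the same code $\gamma_0$ receive the same vector. Then $N_\gamma Z'=N'_\gamma Z$ as polynomials.

- If they are tokens, their common encoding gives $Z=Z'$.
- If they are nodes, the exponential belonging to $p(v,v)$ has coefficient one in $Z,Z',N_{\gamma_0},N'_{\gamma_0}$ and occurs in no other form. Comparing its coefficients gives $N_\gamma=N'_\gamma$ for $\gamma\ne\gamma_0$. One of these forms is nonzero, since every node lies in a token. Hence $Z=Z'$.

In both cases all counts agree.

Write the attention output into unused coordinates, and leave one coordinate zero. Layer normalization identifies two vectors only if they differ by a positive scaling and a constant shift. The zero coordinate excludes a shift, and the residual one-hot code excludes a scaling. The feed-forward block can map the finitely many resulting vectors to distinct one-hot codes. These all have the same mean and variance, so the gain and bias of the last normalization can be set to preserve them.

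Stack such layers. If node codes determine $c_t$, then one layer later token codes determine $h_t$, and after another layer node codes determine $c_{t+1}$. Since $c_L(v)$ determines $|V|$, the mean node state after $2L$ layers separates the graphs. ∎

### A.2 Balanced Graphs

Consider two graphs with the same node set and labels, and a partition of the nodes into *cells*. The *table* of a token lists how many nodes of each role it has in each cell. The graphs are *balanced* if, for every node $v$, they have the same multisets

- **(B1)** $\{\!\{p(v,u):u\in Z\}\!\}$, for each cell $Z$;
- **(B2)** $\{\!\{(\rho(v),e(\rho),\operatorname{table}(\rho)):\rho\ni v\}\!\}$.

**Lemma 2.** *Balanced graphs have the same function $c_0$. If they have the same function $c_t$ and it is constant on cells, then they have the same function $c_{t+1}$.*

*Proof.* The value $p(v,u)$ tells whether $u=v$, so (B1) determines $p(v,v)$. If $c_t$ is constant on cells, then (B1) and (B2) determine the two multisets in $c_{t+1}(v)$. ∎

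**Lemma 3.** *Suppose that, in each graph, a group of cell-preserving automorphisms is transitive on every cell. Suppose also that the graphs have the same multisets*

$$
\{\!\{p(v,u):v\in Z,\ u\in Z'\}\!\}\ \text{ for all cells }Z,Z',\qquad \{\!\{(e(\rho),\operatorname{table}(\rho))\}\!\}.
$$

*Then they are never separated.*

*Proof.* By transitivity, all nodes of a cell $Z$ contribute equally to the first multiset, which gives (B1). Suppose that $N$ tokens have a given encoding and table, with $n_a$ nodes of role $a$ in $Z$. Then each $v\in Z$ has role $a$ in exactly $Nn_a/|Z|$ of them, which gives (B2). Colors are invariant under automorphisms, so Lemma 2 applies at every round. ∎

### A.3 Proof of Theorem 1

**The ring.** Consider an induced ring whose nodes lie, in cyclic order, in

$$
D_1,\ C_\omega,\ D_2,\ C_1,\ D_3,\ C_0 .
$$

Write its $D$-nodes as $(1,x,\alpha)$, $(2,y,\beta)$ and $(3,z,\gamma)$. Suitable $C$-nodes exist exactly when

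$$
x_\omega=y_\omega\ne z_\omega,\qquad y_1=z_1\ne x_1,\qquad z_0=x_0\ne y_0 .
$$

Since the weights are even, this says that $x+y$ is the indicator of $\{0,1\}$ and $y+z$ is the indicator of $\{0,\omega\}$. Hence $\sigma(x+y)=1$ and $\sigma(y+z)=\omega$.

By (1), the three $D$-nodes are pairwise non-adjacent exactly when

$$
\alpha+\beta=B_\pm(x,x+y)+1,\quad \beta+\gamma=B_\pm(y,y+z)+1,\quad \alpha+\gamma=B_\pm(x,x+z)+1 .
$$

This system is solvable if and only if its right sides sum to zero, that is, $B_\pm(x+y,y+z)=1$. For $B_+$ the value is $\operatorname{Tr}(\omega^3)=0$, and for $B_-$ it is $\operatorname{Tr}(\omega^4)=1$. This proves item 1.

For two $D$-nodes, $x_i=y_i$ holds exactly when they have a common neighbor in $C_i$. The existence of the three $D$-nodes above can thus be expressed with three variables, which proves item 3.

**Translations.** For $z\in E$ and $\delta\in\mathbb F_2$, consider

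$$
(i,\varepsilon)\mapsto(i,\varepsilon+z_i),\qquad (a,x,\alpha)\mapsto\big(a,\ x+z,\ \alpha+B_\pm(z,x)+\delta\big).
$$

This map preserves the edges at the $C$-nodes and adds $B_\pm(z,x+y)$ to both sides of (1). It is therefore an automorphism of $G^\pm$. These automorphisms are transitive on every cell.

**Transpositions.** The transposition of $\mathbb F_4$ with fixed points $i_0,i_1$ is

$$
g(i)=i_0+\frac{(i+i_0)^2}{i_0+i_1}=\mu i^2+\nu,\qquad \mu\neq0 .
$$

Indeed, this map is a bijection, and it has exactly those two fixed points. Define $gx$ by $(gx)_{g(i)}=x_i$. As $x$ has even weight, $\sigma(gx)=\mu\sigma(x)^2$. Using $\mu^3=1$, $u^4=u$ and $\operatorname{Tr}(u^2)=\operatorname{Tr}(u)$, we get

$$
B_-(gx,gy)=\operatorname{Tr}\big(\omega^2\sigma(x)^2\sigma(y)\big)=B_+(x,y).
$$

So the map $\pi_g$ given by $(i,\varepsilon)\mapsto(g(i),\varepsilon)$ and $(a,x,\alpha)\mapsto(a,gx,\alpha)$ is an isomorphism $(G^+)^\circ\to(G^-)^\circ$. It exchanges two arms and preserves every other cell.

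**Applying Lemma 3.** Given cells $Z,Z'$, choose two arms different from both. The corresponding $\pi_g$ matches the pair encodings on $Z\times Z'$.

Given a table, its four entries $|S\cap C_i|$ lie in $\{0,1,2\}$, so two are equal. The corresponding $\pi_g$ permutes the tokens with this table and matches their encodings in the two graphs. Lemma 3 proves item 2. ∎

### A.4 Proof of Theorem 2

**The bound of $n$ rounds.** The colors $c_t$ partition the disjoint union of the two graphs, and each partition refines the previous one. Once two consecutive partitions agree, all later ones do. We then call the colors *stable*. If the graphs are not separated at round $n$, the $n+1$ partitions for $t=0,\dots,n$ have at most $n$ classes each. Two consecutive ones therefore agree, and the graphs are never separated.

**Item 1.** Suppose that $G$ and $G'$ are not separated at round 1. They have equally many nodes of each label. Let $\rho$ be the restriction of $\lambda$ to the nodes of $G$ with label at most $r$. If there are no such nodes, the labels are constant and the encodings are maximal, so $c_0$ already gives $G\cong G'$.

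Otherwise $G'$ has a token $\rho'$ with $h_0(\rho')=h_0(\rho)$. Every node of $\rho'$ has its label as its role. By counting, $\rho'$ contains all nodes with label at most $r$. In the plain case both tokens cover their graphs, and in the maximal case all uncovered nodes have label $r+1$. Either way, $e(\rho)=e(\rho')$ gives $G\cong G'$.

Items 2 and 3 rest on four lemmas about the chain.

**Lemma 4 (The sign is an invariant).** *No isomorphism between cores of opposite signs maps each $C_i$ to $C_i$.*

*Proof.* Let $\varphi$ be such an isomorphism. For each edge $xy$ in $D$, it preserves the set of indices $i$ for which $x$ and $y$ have different neighbors in $C_i$. This set is $\{i\}$ for a short edge in direction $i$, and has size $\lceil q/2\rceil\ge2$ for a long edge. Thus $\varphi$ preserves short edges and their directions.

Two nodes of $D$ agree in coordinate $i$ exactly when they are joined by a path of short edges in other directions. Hence $\varphi(x)=(\varphi_1(x_1),\dots,\varphi_q(x_q))$, where each $\varphi_i$ is an automorphism of the $2q$-cycle. So $\varphi$ preserves every $|x_i-y_i|$, and maps a long edge to a non-edge. This is a contradiction. ∎

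We distinguish five *kinds* of nodes: $D$-nodes, $C$-nodes, tail nodes, lock nodes and keys.

**Lemma 5 (Recognition).** *The kind of a node is determined by the unlabeled chain. In any two chains, the stable color of a node determines its kind and level, and also its arm index and tail position when it has them.*

*Proof.* The nodes of degree one are exactly the ends of the tails. The distance to the nearest such node is less than $k$ on tails, where it gives the position. It is $k$ on $C$-nodes, $k+1$ on $D$-nodes and lock nodes, and $k+2$ on keys. Lock nodes have degree three, and $D$-nodes have larger degree.

The keys of level 0 are the keys with no neighbor in a set $D$. At level $j\ge1$, the lock nodes, $C$-nodes, $D$-nodes and keys have distances $4j-3$, $4j-2$, $4j-1$ and $4j$ from this pair. The tail word determines the arm index of a $C$-node. Lock and tail nodes have the level and arm of their nearest $C$-nodes.

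A stable color determines the label of a node and the stable colors at each distance from it. It therefore determines each of these quantities in turn. ∎

**Lemma 6 (A locked switch hides its sign).** *Let $b$ and $b'$ differ only in the sign of one switch $X$. Take as cells the sets $D$, $C_i$ and $Y_i$ of $X$, and all remaining nodes as singletons. Then $G(b)$ and $G(b')$ are balanced.*

*Proof.* For arms $i\ne i'$ of $X$ and a point $z\in D$, define an involution $\pi$ as follows.

- On $D$, the vector $\pi(x)-z$ is $x-z$ with coordinates $i$ and $i'$ exchanged.
- It exchanges $(i,\varepsilon)$ with $(i',\varepsilon+z_i+z_{i'}\bmod2)$.
- It exchanges the two tails and the two locks node by node, keeping positions and sides.
- It fixes all other nodes.

Exchanging two coordinates reverses the sign of the long edges. So $\pi$ is an isomorphism $G(b)^\circ\to G(b')^\circ$.

Fix a node $v$. We always take $z=v$ if $v\in D$, and $z=0$ otherwise. Then $\pi$ fixes $v$ whenever the two arms avoid $v$. For a cell $Z$, choose two arms that avoid both $v$ and $Z$. Then $\pi(Z)=Z$, which proves (B1).

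For (B2), define the *profile* of a token at arm $i$ to consist of its role counts on $C_i$, its role counts on $Y_i$, and a word. For maximal encodings, the word lists the values of $\rho$ along the whole tail, zeros included. For plain encodings, it is the longest zero-free prefix of that list. There are at most $(k+1)s^k$ words. Since $\binom{2w+r}{r}\le2^rM$ and $M\ge w+1$, the number of profiles is at most

$$
\binom{r+2}{2}\binom{2w+r}{r}(k+1)s^k\ \le\ wMs^k\ \le\ q-2 .
$$

Group the tokens containing $v$ by their vector of $q$ profiles. For each group, choose two arms $i,i'$ that avoid $v$ and have equal profiles. Let $\pi_0$ agree with the corresponding $\pi$ outside the tails and fix all tail nodes. The map $\rho\mapsto\rho'=\rho\circ\pi_0$ permutes the group, and preserves the table and the role of $v$. It remains to show that $\rho$ in $G(b)$ and $\rho'$ in $G(b')$ have the same encoding.

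For maximal encodings, the two tail words agree, so $\rho'=\rho\circ\pi$ and the claim follows.

For plain encodings, let $S$ be the domain of $\rho$. Let $R$ consist of the nodes of $S$ on tails $i,i'$ that come after the first zero of their tail. The two zero-free prefixes agree, so the domain of $\rho'$ is the disjoint union of $\pi(S\setminus R)$ and $R$. In neither token is $R$ adjacent to the remaining nodes. Applying $\pi$ on $S\setminus R$ and the identity on $R$ therefore gives a role-preserving isomorphism of the induced subgraphs. ∎

**Lemma 7 (An unlocked switch reveals its sign).** *Consider the stable colors of two chains. Suppose that the color of a key $\kappa_{j-1}^\varepsilon$ determines $\varepsilon$. Then the color of a $D$-node of level $j$ determines the sign of its switch.*

*Proof.* By the hypothesis, the color of a lock node of level $j$ determines its side.

Consider triples consisting of a tail word, role counts on side 0 of a lock, and role counts on side 1. Take words from $[r]^k$ in the plain case and from $\{0,\dots,r\}^k$ in the maximal case. There are exactly $s^kM^2=q$ triples, which we number by $[q]$.

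Let $v$ and $v'$ be $D$-nodes of equal color in switches $X$ and $X'$ of level $j$. Let $\rho$ give role 1 to the core of $X$ and to $\kappa_{j-1}^0$, realize triple $i$ on arm $i$ of $X$, and contain nothing else. Some token $\rho'\ni v'$ has the same encoding and the same multiset of roles paired with stable colors. By Lemma 5 and the hypothesis, $\rho'$ consists of the key $\kappa_{j-1}^0$ of its chain and of nodes in switches of level $j$.

Let $\varphi$ be an isomorphism witnessing $e(\rho)=e(\rho')$. We claim that $\rho'$ contains the core of $X'$, that it meets no other switch, and that $\varphi$ preserves kinds.

*Maximal encodings.* Here $\varphi$ is an isomorphism of the unlabeled chains. It preserves kinds by Lemma 5, so it maps $X$ onto a switch. That switch contains all $D$-nodes of $\rho'$, and hence is $X'$.

*Plain encodings.* Charge each edge inside a token as follows.

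- An edge between $D$-nodes is charged half to each end.
- An edge between a $D$-node and a $C$-node is charged to the $D$-node.
- An edge at a lock node is charged to the lock node.
- An edge at a tail node is charged to its end farther from the core.

Each node of $\rho$ has the largest charge that a node of its color can have within the switches of level $j$ together with $\kappa_{j-1}^0$. The two tokens have the same colors and the same number of edges. Thus each node of $\rho'$ also has the largest possible charge.

It follows that $\rho'$ contains all core neighbors of its $D$-nodes. As $D$ is connected and $v'\in\rho'$, the token $\rho'$ contains the whole core of $X'$. By counting, it contains no other core node. It also contains the $C$-neighbors of its lock nodes, and the neighbors of its tail nodes on the side of the core. So it meets no other switch.

Both tokens contain all $q$ tails of their switch, and their nodes of degree one are exactly the tail ends. Distances to these ends, together with degrees, identify the kinds as in Lemma 5. Hence $\varphi$ preserves kinds, and the claim is proved.

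Colors determine arm indices, tail positions and sides, so $\rho'$ realizes triple $i$ on arm $i$ of $X'$. The map $\varphi$ sends arms to arms. It preserves roles, and it preserves sides because it sends the key of $\rho$ to the key of $\rho'$. The triples are distinct, so $\varphi$ maps each $C_i$ to $C_i$. By Lemma 4, $X$ and $X'$ have the same sign. ∎

We also record the symmetries of the chain. Translating $D$ in one switch, and shifting its pairs $C_i$ accordingly, is an automorphism. So is permuting one side of a lock. Thus every $c_t$ is constant on each set $D$, $C_i$ and $Y_i^\varepsilon$.

For $0\le j<m$, let $\tau_j$ exchange the two keys of level $j$, the two switches of level $j$ if $j\geq1$, and the two sides of every lock of level $j+1$. For $j\ge1$, it is an isomorphism from $G(b)$ to the chain with the two signs of level $j$ exchanged.

**Item 2.** Take $m=1$ and change the label of $\kappa_0^0$ to 1. This affects neither Lemma 5 nor Lemma 6. Now $\tau_0$ is an automorphism, so every $c_t$ is also constant on each lock $Y_i$. By Lemmas 2 and 6, reversing one sign changes no color at any round. The chains with signs $(+,+)$ and $(-,-)$ are therefore never separated.

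An isomorphism between them would preserve kinds and arm indices by Lemma 5. It would then map a positive core to a negative core, contrary to Lemma 4.

**Item 3.** Write $c_t^b$ for the coloring of $G(b)$. We prove by induction that

$$
c_t^b\ \text{ depends only on the signs at levels }1,\dots,t.\tag{2}
$$

For $t=0$, this follows from Lemmas 2 and 6 by reversing one sign at a time.

Assume (2) for $t$, and let $b,b'$ differ in one switch at a level $j\ge t+2$. Then $c_t^b=c_t^{b'}$. Let $b''$ be $b$ with the two signs of level $j-1$ exchanged. Since $j-1>t$, every node $v$ satisfies

$$
c_t^b(v)=c_t^{b''}(\tau_{j-1}v)=c_t^b(\tau_{j-1}v).
$$

So $c_t^b$ is constant on each lock of level $j$, and hence on all cells of Lemma 6. Lemma 2 gives $c_{t+1}^b=c_{t+1}^{b'}$. This proves (2) for $t+1$.

Now let $b$ and $b'$ both have signs $(+,-)$ at every level below $m$. At level $m$, let $b$ have $(+,+)$ and let $b'$ have $(-,-)$. By (2), the chains are not separated before round $m$.

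Their stable colors determine $\varepsilon$ for the keys of level 0, because of the labels. Suppose that they do so at level $j-1$. By Lemma 7, they determine the signs at level $j$. If $j<m$, then in both chains $\kappa_j^0$ is adjacent to the $D$-nodes of a positive switch, and $\kappa_j^1$ to those of a negative switch. So the colors determine $\varepsilon$ at level $j$.

By induction, the stable colors determine the signs at level $m$, and the chains are separated. Both chains are connected. The size of a switch depends only on $r$ and $s\le r+1$, so each chain has at most $N_rm$ nodes. ∎

### A.5 Proof of Theorem 3

**Item 1.** Take as cells the seven cells of $G^\pm$, the three single hubs, the tiers, $F_1$ and $F_2$. The translations of Appendix A.3 extend to $H^\pm$, acting on the paths by $(x,j)\mapsto(x+z,j)$. Together with exchanges of twins in $F_2$, they are transitive on every cell. We check the two conditions of Lemma 3.

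*Distances.* The graphs differ only in edges inside $D=D_1\cup D_2\cup D_3$. By (1), a node of $D_a$ has exactly one neighbor $(a',y,\cdot)$ for each $a'\ne a$ and $y\in E$. Hence every $C$-node and every hub is within distance two of every node of $D$. These distances are therefore the same in both graphs.

A path that starts outside $D$ can enter $D$ only from a $C$-node or a hub. Each of its maximal stretches inside $D$, together with the preceding node, can thus be replaced in the other graph without increasing the length. So all distances from nodes outside $D$ agree.

Within $D$, distances are at most two because of $u_1$. In both graphs, a node of $D_a$ has no neighbor in $D_a$ and eight in each other cell $D_{a'}$. This proves the first condition.

*Tokens.* Fix the table of a token with at most $K$ nodes. It has a zero entry at some tier $j$, and equal entries at two arms. Let $g$ be the transposition of these arms. Apply $\pi_g$ to the original 56 nodes, map $(x,j')$ to $(gx,j')$ for $j'<j$, and fix all other nodes.

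This is an isomorphism from $H^+$ without tier $j$ to $H^-$ without tier $j$. It permutes the tokens with the given table and matches their plain encodings. Lemma 3 proves item 1.

**Item 2.** The nodes of $D_1,D_2,D_3$ have degrees $21,22,23$, and the $C$-nodes have degree 28. The hubs have degrees $48,32,16$, and all other nodes have degree at most five.

Fix the node $(i,\varepsilon)\in C_i$. The hubs and the original 56 nodes lie within distance $3<K+2$ of it. Its distance to $(x,j)$ is $j$ if $x_i=\varepsilon$, and $j+2$ otherwise. So exactly four path nodes are at distance $K+2$.

A node of $F_f$ is at distance $K+2$ exactly when its pair $\{x,x+z^f\}$ contains a vector with $i$-th coordinate $\varepsilon$. This holds for $2+2z^f_i$ of the four pairs. The total number of nodes at distance $K+2$ is therefore

$$
10+2z^1_i+4z^2_i ,
$$

which equals $16,12,14,10$ for $i=0,1,\omega,\omega^2$.

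Thus $c_1$ identifies the seven original cells, by the same rule in both graphs. Give the roles $1,\dots,6$, in cyclic order, to a ring of $H^-$ found in Appendix A.3. A token of $H^+$ with the same color $h_1$ would be an induced ring through the same cells in the same order. By Theorem 1, there is none. The graphs are therefore separated at round 2. ∎
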